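# Convergence and Accuracy of Value Iteration with Resetting in the Data-Driven Output-Based LQR Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the observer-based approach to data-driven output-feedback LQR, the matrix to be learned is a singular solution of a Riccati equation. It lies on the boundary of the positive semi-definite cone, and the value-iteration (VI) algorithm is reset whenever an iterate leaves that cone. We ask when the resetting stops.

For a stabilizable and detectable system with exact data and the usual square-summable steps, we show that the algorithm converges to the solution if and only if the common kernel of the initial matrix and the state weight is invariant under the system matrix. This disproves a recent theorem asserting convergence from every positive semi-definite matrix. Unless the unobservable dynamics is a multiple of the identity, square summability is also necessary, for almost every positive definite initial matrix and all sufficiently small steps.

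We then find the exponent that relates the attainable accuracy to a small data error, in the worst case and for almost every positive definite initial matrix. For controllable single-output plants with real observer poles, sufficiently rich periodic excitation and generic sampling, the neglected observer transient causes endless resetting for one of any two opposite nonzero initial states, however long one waits. Finally, we determine the largest open set from which the output-based Riccati flow converges for every plant. It gives a model-free reset test under which VI converges from every positive semi-definite matrix, with an error linear in a small data error.

## I. Introduction

Adaptive dynamic programming solves the linear quadratic regulator (LQR) problem of an unknown system from measured trajectories. For continuous-time systems, [2] gave a data-driven form of the policy iteration of [1], which must start from a stabilizing gain. Then [3] removed this requirement by a value-iteration (VI) algorithm, whose robustness was studied in [4]. This algorithm takes Euler steps along the differential Riccati equation. It returns to its initial matrix $P_0$ whenever an iterate is too large or is not positive semi-definite. The convergence theorem of [3] concerns the case where $P_0$ and the solution $P^*$ are positive definite.

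When only the output is measured, [5] replaced the state by that of a model-free observer. Recently, Lin, Lin and Huang [6] recast this method as the LQR problem of an ancillary system, whose Riccati solution is always singular. Theorems 4 and 7 of [6] state that VI still converges, from every $P_0\ge0$. The ancillary system was applied to output regulation in [7], and other filtered states were developed in [8]–[11]. The latest of these papers obtains its convergence result [11, Theorem 3.13] from [6]. Both [6] and [11] neglect the observer transient after a waiting time, whereas [12] cancels it with additional signals when designing stabilizing controllers.

If $P^*$ is singular, however, every neighborhood of it contains matrices that trigger a reset. Stability of $P^*$ therefore does not tell whether the resetting ever stops. We answer this question for stabilizable and detectable systems with state weight $Q$.

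1. With exact data and square-summable steps, VI converges to $P^*$ if and only if $\ker P_0\cap\ker Q$ is $A$-invariant (Theorem 1). In particular, output-based VI fails from $P_0=0$ for every controllable and observable plant whose state is not fully measured.
2. Suppose $A$ is not a multiple of the identity on $\ker P^*$. For almost every $P_0>0$ and sufficiently small steps, the iterates leave the cone when the sum of the *squared* steps is close to an explicit constant (Theorem 2). Square summability is thus necessary, although there is no noise.
3. If $P^*$ is singular and $P_0+Q>0$, a small data error $\delta$ allows an accuracy $\delta^{\alpha/\beta-o(1)}$. Here $\alpha$ is the slowest optimal closed-loop decay rate and $\beta$ is the fastest unobservable one. When $\alpha<\beta$, the exponent is sharp for almost every $P_0>0$ (Theorem 3). In the single-output setting of Assumption 3, the observer transient itself produces this worst case (Theorem 4).
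4. A matrix $\Omega>0$, computed from the observer and the weights alone, makes $\{P>-\Omega\}$ the largest open set attracted to the output-based solution for every plant (Theorem 5). Shifting the reset test into this set removes all three obstructions (Theorem 6).

That Euler's method can lose positivity on a Riccati equation is well known [13]. The work here is to decide whether it does so over an infinite horizon, while some eigenvalues of the exact solution decay exponentially. Our estimate uses the idea of a modified equation [14], and one step of Theorem 2 is a matrix analogue of the Li–Yau inequality [15]. For a single known plant, convergence of the Riccati flow from indefinite matrices was studied in [16].

Section II recalls the algorithm and the ancillary system. Section III treats exact data. Section IV treats data errors and gives the modified algorithm. Section V contains two examples, and Section VI concludes. Three lemmas are proved in the appendices.

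**Notation.** $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices, and $\mathcal P^n$ is its positive semi-definite cone. $\|\cdot\|$ is the Euclidean or induced norm, $|v|_P=v^TPv$, and $v^H$ is the conjugate transpose. $\sigma(A)$ is the spectrum, and $\mathrm{vecv}(v)$ lists the products $v_iv_j$, $i\le j$. "Almost every" refers to Lebesgue measure. The letter $c$ denotes a positive constant that may change between occurrences. Neither $c$ nor the constant in $O(\cdot)$ depends on the iteration index, the run or the data error.

## II. Preliminaries

### A. Value Iteration with Resetting

Consider the system
$$\dot x=Ax+Bu,\qquad y=Cx,\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and weights $Q\ge0$, $R>0$.

**Assumption 1.** $(A,B)$ is stabilizable and $(A,\sqrt Q)$ is detectable.

Let $G=BR^{-1}B^T$. Under Assumption 1, the equation
$$\mathcal R(P)\triangleq A^TP+PA+Q-PGP=0\tag{2}$$
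has a unique solution $P^*\ge0$, and $F=A-GP^*$ is Hurwitz [17]. The space $\mathcal N=\ker P^*$ is the largest $A$-invariant subspace of $\ker Q$, and $F=A$ on $\mathcal N$.

The steps of the VI algorithm are usually required to satisfy
$$\epsilon_k>0,\qquad\sum_k\epsilon_k=\infty,\tag{3}$$
$$\sum_k\epsilon_k^2<\infty.\tag{4}$$
As in [6, Example 2] and [11], let $B_q=\{P\in\mathcal P^n:\|P\|<r_q\}$, where $r_0>\|P_0\|$ and $r_q$ increases to infinity.

A data-driven implementation evaluates $\mathcal R+\mathcal E$ in place of $\mathcal R$. We call $\mathcal E$ an *error of size $\delta$* if it is an affine map of $\mathcal S^n$ with $\|\mathcal E(P)\|\le\delta(1+\|P\|)$. Exact data correspond to $\mathcal E=0$.

**Algorithm 1** (VI with resetting [3], [6]). Choose $P_0\ge0$ and set $q=0$. For $k=0,1,\dots$:

1. Compute $\tilde P_{k+1}=P_k+\epsilon_k(\mathcal R+\mathcal E)(P_k)$.
2. If $\tilde P_{k+1}\in B_q$, set $P_{k+1}=\tilde P_{k+1}$.
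3. Otherwise *reset*: set $P_{k+1}=P_0$ and increase $q$ by one.

As in the convergence statements of [3] and [6], the stopping test is omitted. We return to it in Remark 3. The part of the sequence between two resets, before the first, or after the last is called a *run*.

### B. The Ancillary System

**Assumption 2.** $(A,B)$ is stabilizable, $(A,C)$ is observable, and $Q=C^TQ_yC$ with $Q_y>0$.

Let $(\mathcal A,b)$ be the controllable companion pair of a monic Hurwitz polynomial $\Lambda$ of degree $n$. The model-free observer is
$$\dot\zeta=A_f\zeta+B_\zeta u+L_\zeta y,\qquad A_f=I_{m+p}\otimes\mathcal A,\quad[B_\zeta\ \ L_\zeta]=I_{m+p}\otimes b,\tag{5}$$
and has dimension $n_\zeta=n(m+p)$. Call $L$ *admissible* if $\det(sI-A+LC)=\Lambda(s)$. By [6, Lemma 5], there is then a matrix $M$ with
$$MA_f=(A-LC)M,\qquad MB_\zeta=B,\qquad ML_\zeta=L.\tag{6}$$
It is unique because (5) is controllable. With $C_\zeta=CM$, we have
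$$y=C_\zeta\zeta+e_y,\qquad e_y(t)=Ce^{(A-LC)t}\big(x(0)-M\zeta(0)\big).\tag{7}$$

The ancillary system and its weight are
$$\dot\zeta=A_\zeta\zeta+B_\zeta u,\qquad A_\zeta=A_f+L_\zeta C_\zeta,\qquad Q_\zeta=C_\zeta^TQ_yC_\zeta.\tag{8}$$
Under Assumption 2, they satisfy Assumption 1, and their Riccati solution is $P_\zeta^*=M^TP^*M$ with $P^*>0$ [6, Lemmas 6–7 and Theorem 2]. If $(A,B)$ is controllable, $M$ has full row rank [6, Proposition 1]. *Output-based VI* means Algorithm 1 applied to (8), whose objects carry the subscript $\zeta$.

**Remark 1.** We have $\mathcal N_\zeta=\ker M$, and $A_\zeta=A_f$ on this space. The characteristic polynomial of $A_f$ is $\Lambda^{m+p}$. By (6), that of the map induced modulo $\ker M$ divides $\Lambda$. Hence the eigenvalues of $A_\zeta$ on $\mathcal N_\zeta$ are exactly the roots of $\Lambda$. Also $MF_\zeta=FM$. So if $M$ has full row rank, $\sigma(F_\zeta)$ consists of these roots and $\sigma(F)$.

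### C. The Riccati Flow and Its Euler Approximation

Let $P(t)$ solve $\dot P=\mathcal R(P)$, $P(0)=P_0$. Let $\mathcal D\subset\mathcal S^n$ be the domain of attraction of $P^*$. By [17, Theorem 17], $\mathcal P^n\subset\mathcal D$. Put
$$\mathcal L(Y)=F^TY+YF,\qquad G(t)=e^{Ft}Ge^{F^Tt},\qquad W(t)=\int_0^tG(s)\,ds,$$
and $\Delta_0=P_0-P^*$. Since $\mathcal R(P^*+\Delta)=\mathcal L(\Delta)-\Delta G\Delta$, the rescaled error $S(t)=e^{-F^Tt}(P(t)-P^*)e^{-Ft}$ satisfies
$$\dot S=-SG(t)S,\qquad S(t)\big(I+W(t)\Delta_0\big)=\Delta_0.\tag{9}$$
Conversely, (9) defines the solution as long as $I+W(t)\Delta_0$ is invertible. This formula is classical [18].

**Lemma 1.** *Under Assumption 1, let $P_0\ge0$.*

1. *$S(t)$ tends to $S_\infty=\Delta_0(I+W(\infty)\Delta_0)^{-1}$. The map $P_0\mapsto S_\infty$ is a local diffeomorphism on $\{P_0>0\}$.*
2. *If $P(t_*)>0$, then $P(t)\ge c(P^*+e^{F^Tt}e^{Ft})$ for $t\ge t_*$, and $S_\infty$ is positive definite on $\mathcal N$.*

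For steps $h_j>0$ with $\sum h_j=\infty$, define the *Euler sequence*
$$X_0=P_0,\quad X_{j+1}=X_j+h_j\mathcal R(X_j),\qquad t_j=\sum_{i<j}h_i,\quad\tau_j=\sum_{i<j}h_i^2,\tag{10}$$
and let $\bar h=\sup_jh_j$. Let $\hat X_j$ be the corresponding sequence for $\mathcal R+\mathcal E$. A run that starts at index $k$ is an initial segment of this sequence with $h_j=\epsilon_{k+j}$.

**Lemma 2.** *Under Assumption 1, let $\mathcal C\subset\mathcal D$ be compact. If $\bar h$ and $\delta$ are sufficiently small, then, uniformly in $P_0\in\mathcal C$,*
$$X_j-P(t_j)=O(\bar h),\qquad\hat X_j-X_j=O(\delta\min\{1,t_j\}).$$
*Moreover, $\hat X_j$ converges to a zero $\hat P=P^*+O(\delta)$ of $\mathcal R+\mathcal E$, which does not depend on $P_0$ or on the steps.*

Both lemmas follow from standard arguments, given in Appendix A.

## III. Convergence with Exact Data

### A. A Relative Error Estimate

Lemma 2 cannot prove $X_j\ge0$ when $P^*$ is singular, because the least eigenvalue of $P(t)$ tends to zero. We need to estimate instead
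$$S_j=e^{-F^Tt_j}(X_j-P^*)e^{-Ft_j}.$$
The next lemma, proved in Appendix B, shows that $S_j$ evolves on two time scales, $t_j$ and $\tau_j$.

**Lemma 3.** *Under Assumption 1, fix $P_0\ge0$ and $\bar\tau>0$. If $h=\max_{i<j}h_i$ is sufficiently small and $\tau_j\le\bar\tau$, then*
$$S_j=e^{-\tau_j\mathcal L^2/2}S(t_j)+O(h).\tag{11}$$

**Lemma 4.** *Under Assumption 1, let $P_0\ge0$ and $P_0+Q>0$. Then $S_\infty$ is positive definite on $\mathcal N$. There is $\hat\tau>0$ such that, whenever $\tau_j\le\hat\tau$,*
$$S_j=S(t_j)+O(\sqrt{\tau_j}),\tag{12}$$
$$X_j\ge c\min\{1,t_j\}\big(P^*+e^{F^Tt_j}e^{Ft_j}\big).\tag{13}$$

*Proof.* Since $\max_{i<j}h_i\le\sqrt{\tau_j}$ and $S(t)$ is bounded, (11) gives (12).

For $0\ne x\in\ker P_0$, we have $x^T\mathcal R(P_0)x=x^TQx>0$. Hence $\kappa P_0+\mathcal R(P_0)>0$ for some $\kappa>0$, and $P_0+t\mathcal R(P_0)\ge ctI$ for $0\le t\le1/\kappa$. For small $t_j$, whatever the individual steps,
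$$X_j=P_0+t_j\mathcal R(P_0)+O(t_j^2).$$
The same expansion holds for $P(t)$. Thus there is $t_*>0$ such that $P(t_*)>0$ and (13) holds for $t_j\le t_*$. Lemma 1 now gives the assertion on $S_\infty$.

For $t_j\ge t_*$, (12) gives $X_j\ge P(t_j)-O(\sqrt{\hat\tau})\,e^{F^Tt_j}e^{Ft_j}$. For small $\hat\tau$, (13) follows from Lemma 1. ∎

### B. The Admissible Initial Matrices

**Theorem 1.** *Under Assumption 1, let $\mathcal E=0$ and $P_0\ge0$, and let the steps satisfy (3) and (4). Put $\mathcal K=\ker P_0\cap\ker Q$.*

1. *If $A\mathcal K\subset\mathcal K$, Algorithm 1 is reset finitely many times and $P_k\to P^*$.*
2. *Otherwise, at least one of any two consecutive iterations is a reset, and $P_k\to P_0\ne P^*$.*

*Proof.* 1) We first reduce to $\mathcal K=\{0\}$. The case $\mathcal K=\mathbb R^n$ is trivial. Otherwise let $\pi$ have orthonormal rows and kernel $\mathcal K$. Write
$$\pi A=A'\pi,\qquad B'=\pi B,\qquad Q=\pi^TQ'\pi,\qquad P_0=\pi^TP_0'\pi.$$
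The reduced system is stabilizable. Since $\mathcal K\subset\mathcal N$, its unobservable subspace is $\pi\mathcal N$, so it is also detectable. We have $\mathcal R(\pi^TY\pi)=\pi^T\mathcal R'(Y)\pi$, and $Y\mapsto\pi^TY\pi$ preserves the reset test. We may therefore assume $P_0+Q>0$.

Suppose there are infinitely many resets. A sufficiently late run has $\sum h_j^2\le\hat\tau$, so its Euler sequence stays in $\mathcal P^n$ by Lemma 4. By Lemma 2, these sequences have a common bound, which $r_q$ eventually exceeds. Such a run never ends, a contradiction.

The last run stays in a compact subset of $\mathcal P^n\subset\mathcal D$. Applying Lemma 2 to a tail of it gives $P_k\to P^*$.

2) Suppose $X\in\mathcal S^n$ and $Xv=Qv=0$. The matrix $X^+=X+h\mathcal R(X)$ satisfies
$$X^+v=hXAv,\qquad v^TX^+v=0.$$
Hence $X^+\ge0$ implies $X^+v=0$ and $XAv=0$.

Now take $v\in\mathcal K$ with $Av\notin\mathcal K$. If $X_1\ge0$ and $X_2\ge0$, two applications of this observation give $P_0Av=0$ and $X_1Av=0$. Then
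$$0=(Av)^TX_1Av=h_0(Av)^TQAv,$$
so $Av\in\mathcal K$, a contradiction.

Thus every run accepts at most one step, and $P_k=P_0+O(\epsilon_{k-1})$. Finally $P_0\ne P^*$, since $P_0=P^*$ would give the invariant space $\mathcal K=\mathcal N$. ∎

**Corollary 1.** *Under Assumption 2, (3) and (4), output-based VI with exact data converges to $P_\zeta^*$ from every $P_0>0$. If $M$ has full row rank and $\operatorname{rank}C<n$, it does not converge to $P_\zeta^*$ from $P_0=0$.*

*Proof.* In the first case $\mathcal K=\{0\}$. In the second, $\mathcal K=\ker CM$ strictly contains $\ker M$, which is its largest $A_\zeta$-invariant subspace. ∎

**Remark 2.** Theorems 4 and 7 of [6] and Theorem 3.13 of [11] therefore need the invariance hypothesis. The argument of [6] shows that $\mathcal P^n$ lies in the interior of $\mathcal D$. It does not show that the iterates stay in $\mathcal P^n$, even when $P_0>0$. Lemma 4 supplies that step.

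### C. The Admissible Step Sizes

If $P_0$ and $P^*$ are positive definite, Lemma 2 shows that (4) can be weakened to $\epsilon_k\to0$. The singular case is different.

Let $P_0\ge0$, $P_0+Q>0$ and $\mathcal N\ne\{0\}$. By Lemma 4, $\mathcal N$ has a basis matrix $V$ with $V^TS_\infty V=I$. Define $J$ by $AV=VJ$, put $\mathcal J(Y)=J^TY+YJ$, and let
$$U(\tau)=e^{-\tau\mathcal J^2/2}(I),\qquad\tau^*=\inf\{\tau\ge0:U(\tau)\not>0\}\in(0,\infty].\tag{14}$$

**Theorem 2.** *Under Assumption 1, let $\mathcal E=0$, and let $P_0$ and $\mathcal N$ be as above.*

1. *$\tau^*=\infty$ if and only if $J$ is normal. Otherwise $\tau^*\le1/\lambda_{\max}(JJ^T-J^TJ)$.*
2. *Let $0<\eta<\tau^*<\infty$. If $\bar h$ is sufficiently small and $\sum h_j^2=\infty$, the Euler sequence leaves $\mathcal P^n$. The first index $j$ at which it does so satisfies $|\tau_j-\tau^*|\le\eta$.*
3. *Suppose $A|_{\mathcal N}$ is not a multiple of the identity. For almost every $P_0>0$ there is $h_*>0$ such that, for all steps satisfying (3) and $\epsilon_k\le h_*$, we have $P_k\to P^*$ if and only if (4) holds.*

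*Proof.* 1) If $J$ is normal, then $U(\tau)=\exp(-\tau(J+J^T)^2/2)>0$.

Conversely, let $\xi$ be a centered Gaussian variable of variance $s$. Then
$$e^{s\mathcal J^2/2}(Y)=\mathbb E\big[e^{\xi\mathcal J}(Y)\big]=\mathbb E\big[e^{\xi J^T}Ye^{\xi J}\big].\tag{15}$$
Suppose $U(\tau)\ge0$ with $\tau>0$. Take $s=\tau$ and $Z=e^{\xi\mathcal J}(U(\tau))\ge0$. Gaussian integration by parts gives
$$0\le\mathbb E\begin{bmatrix}Z&\xi Z\\\xi Z&\xi^2Z\end{bmatrix}=\begin{bmatrix}I&\tau\mathcal J(I)\\\tau\mathcal J(I)&\tau I+\tau^2\mathcal J^2(I)\end{bmatrix}.$$
Since $\mathcal J^2(I)-\mathcal J(I)^2=J^TJ-JJ^T$, the Schur complement yields $JJ^T-J^TJ\le I/\tau$. The left side has zero trace, so it has a positive eigenvalue unless $J$ is normal.

2) We first show that $U(\tau)$ has a negative eigenvalue for every $\tau>\tau^*$. The matrix $U(\tau^*)$ is singular; let $x\ne0$ be in its kernel. If $U(\tau)\ge0$, then (15) with $s=\tau-\tau^*$ forces $U(\tau)e^{\xi J}x=0$ for all real $\xi$. Then (15) with $s=\tau$ gives $x^Tx=0$, a contradiction.

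Let $j$ be the first index with $\tau_j\ge\tau^*+\eta/2$. As $\bar h\to0$, we have $\tau_j\to\tau^*+\eta/2$ and $t_j\ge\tau_j/\bar h\to\infty$. Since $V^T\mathcal L(Y)V=\mathcal J(V^TYV)$, Lemma 3 gives
$$e^{-J^Tt_j}V^TX_jVe^{-Jt_j}=V^TS_jV\to U(\tau^*+\eta/2).$$
Hence $X_j\notin\mathcal P^n$ for small $\bar h$.

It remains to show that $X_j\ge0$ while $\tau_j\le\tau^*-\eta$. The matrices $e^{-\tau\mathcal L^2/2}S_\infty$, $0\le\tau\le\tau^*-\eta$, form a compact family and are positive definite on $\ker P^*$. So there is $\kappa>0$ such that all of them satisfy
$$\kappa P^*+e^{-\tau\mathcal L^2/2}S_\infty\ge cI.$$
The map induced by $F$ on $\mathbb R^n/\mathcal N$ is Hurwitz, so $e^{-F^Tt}P^*e^{-Ft}\ge\kappa P^*$ for large $t$. By Lemmas 1 and 3, there is $T$ such that, for small $\bar h$ and $t_j\ge T$,
$$e^{-F^Tt_j}X_je^{-Ft_j}\ge\kappa P^*+S_j>0.$$
For $t_j\le T$ and small $\bar h$, we have $\tau_j\le\bar hT\le\hat\tau$, and Lemma 4 applies.

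3) Normality of $A|_{\mathcal N}$ with respect to an inner product is a rational condition on the Gram matrix. It cannot hold for all inner products. Otherwise all matrices similar to $J$ would have the same Frobenius norm, whereas the similarity orbit of a nonscalar matrix is unbounded. By Lemma 1, $\tau^*<\infty$ for almost every $P_0>0$.

If (4) fails and the steps are small, part 2) shows that every run ends. Then $P_k=P_0\ne P^*$ infinitely often. If (4) holds, Theorem 1 applies. ∎

By Remark 1, part 3) applies to output-based VI whenever $\Lambda$ has two distinct roots. With a small constant step $h$, the iterates leave the cone after about $\tau^*/h^2$ steps. They are then close to $P^*$, so a stopping test can hide this failure. Data errors cause a much earlier exit, as we show next.

## IV. Data Errors and a Modified Algorithm

### A. The Attainable Accuracy

Suppose $\mathcal N\ne\{0\}$, and define
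$$\alpha=\min_{\lambda\in\sigma(F)}(-\operatorname{Re}\lambda),\qquad\beta=\max_{\lambda\in\sigma(A|_{\mathcal N})}(-\operatorname{Re}\lambda).\tag{16}$$
Then $0<\alpha\le\beta$. Let $w$ and $v$ be unit eigenvectors of $F$ and $A|_{\mathcal N}$, possibly complex, at which these values are attained. By Lemma 1, $w^HS_\infty w\ne0$ for almost every $P_0>0$.

**Theorem 3.** *Under Assumption 1, (3) and (4), let $\mathcal N\ne\{0\}$, $P_0\ge0$ and $P_0+Q>0$. Fix $0<\nu<\alpha/\beta$ and $\eta>0$. For every error of sufficiently small size $\delta>0$, the following hold.*

1. *$\liminf_k\|P_k-P^*\|=O(\delta^\nu)$.*
2. *If $v^H\mathcal E(P^*)v\le-\eta\delta$, Algorithm 1 is reset infinitely often.*
3. *If, in addition, $\alpha<\beta$ and $w^HS_\infty w\ne0$, then*
$$\liminf_k\|P_k-P^*\|\ge c\,\delta^{\alpha/\beta}.$$
*This lower bound holds at every $k$ if $\sum\epsilon_k^2$ is below a threshold depending only on (2) and $P_0$.*

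*Proof.* Decrease $\hat\tau$ so that steps not exceeding $\sqrt{\hat\tau}$ are covered by Lemma 2 for $\mathcal C=\{P_0\}$ and are less than $\min\{1,1/(2\beta)\}$. Choose $k_0$ such that $\sum_{k\ge k_0}\epsilon_k^2\le\hat\tau$ and $r_{k_0}$ exceeds the bound on $\hat X_j$ given by Lemma 2. Call a run *late* if its counter satisfies $q\ge k_0$. It then starts at an index $k\ge k_0$ and can end only by leaving $\mathcal P^n$.

If there is a last run, it is either late or confined to $B_{k_0}$. In both cases Lemma 2 gives $P_k\to\hat P$.

1) Since $\hat P=P^*+O(\delta)$, we may assume that there are infinitely many runs. Choose $0<\alpha'<\alpha$ and $\beta'>\beta$ with $\alpha'/\beta'\ge\nu$. Write $x=x_1+x_2$ with $x_1\in\mathcal N$ and $x_2\perp\mathcal N$. Then
$$|x|_{P^*}\ge c\|x_2\|^2,\qquad ce^{-\beta't}\|x_1\|\le\|e^{Ft}x_1\|\le\|e^{Ft}x\|+O(\|x_2\|).$$
Hence $P^*+e^{F^Tt}e^{Ft}\ge ce^{-2\beta't}I$. By (13) and Lemma 2, a late run satisfies
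$$\hat X_j\ge\min\{1,t_j\}\big(ce^{-2\beta't_j}-O(\delta)\big)I.$$
It therefore reaches an accepted iterate with $e^{-2\beta't_j}=O(\delta)$. Since $S_j$ is bounded by (12), at that iterate
$$\hat X_j-P^*=O(e^{-2\alpha't_j}+\delta)=O(\delta^\nu).$$

2) Since $Qv=0$, every $X\in\mathcal S^n$ satisfies
$$v^H\mathcal R(X)v\le-2\beta\,v^HXv.\tag{17}$$
The linear part of $\mathcal E$ has norm at most $\delta$. So $v^H\mathcal E(X)v\le-\eta\delta/2$ whenever $\|X-P^*\|\le\eta/2$. Taking $X=\hat P$ gives $v^H\hat Pv<0$. A sequence in $\mathcal P^n$ cannot converge to $\hat P$, so there is no last run.

3) Consider any run with $\sum h_j^2\le\hat\tau$. By (12) and Lemma 2, there is $T$, independent of the run and of $\delta$, such that $\|\hat X_j-P^*\|\le\eta/2$ for $t_j\ge T$. Put $a_j=v^H\hat X_jv+\eta\delta/(4\beta)$. By (17),
$$a_{j+1}\le(1-2\beta h_j)a_j\qquad(t_j\ge T).$$
Every accepted iterate has $a_j\ge\eta\delta/(4\beta)$, and therefore
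$$e^{-2\beta t_j}\ge c\delta.\tag{18}$$

On the other hand, $|w^H(X_j-P^*)w|=e^{-2\alpha t_j}|w^HS_jw|$. If $\hat\tau$ was chosen small enough, (12) bounds the last factor away from zero for all large $t_j$. On the remaining bounded time interval, $X_j$ is close to $P(t_j)$, and $P(t)\ne P^*$ because $S_\infty\ne0$. Thus $\|X_j-P^*\|\ge ce^{-2\alpha t_j}$ for all $j$.

With (18) and Lemma 2, every accepted iterate satisfies
$$\|\hat X_j-P^*\|\ge c\delta^{\alpha/\beta}-O(\delta).$$
The second term is negligible because $\alpha<\beta$. This covers all late runs, and all runs if $\sum\epsilon_k^2\le\hat\tau$. ∎

**Remark 3.** The error $\mathcal E=-\delta I$ satisfies the hypothesis of part 2) with $\eta=1$, so the exponent is sharp under the conditions of part 3).

The stopping test of [3] and [6] is $\|(\mathcal R+\mathcal E)(P_k)\|<\varepsilon$. On bounded subsets of $\mathcal P^n$ we have $\|\mathcal R(P)\|\ge c\|P-P^*\|$, since $P^*$ is the only zero there and $\mathcal L$ is invertible. In the last case of part 3), a tolerance $\varepsilon<c\delta^{\alpha/\beta}$ is therefore never met, although it may be much larger than $\delta$.

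### B. The Error Caused by the Observer Transient

We now show that the unfavorable errors of Theorem 3 arise in the algorithm of [6] with noise-free measurements.

**Assumption 3.** $(A,B)$ is controllable, $p=1$, and the roots of $\Lambda$ are real. The data are generated from $\zeta(0)=0$ by $u=K_0\zeta+u_e$, where $A_\zeta+B_\zeta K_0$ is Hurwitz and $u_e$ is a trigonometric polynomial of period $T_e$. The periodic steady state $\bar\zeta$ of $\zeta$ is such that the entries of $\mathrm{vecv}(\bar\zeta)$ are linearly independent functions.

The last requirement is the steady-state form of the rank condition of [6]. It cannot hold for $p>1$, since only $n(m+1)$ components of $\bar\zeta$ are independent [10].

Let $d=n_\zeta(n_\zeta+1)/2$. Fix offsets $0\le\phi_0<\dots<\phi_N$ with $N\ge d$. For a waiting time $t_w$, let $I_i=[t_w+\phi_{i-1},\,t_w+\phi_i]$. The algorithm of [6] replaces $A_\zeta^TP+PA_\zeta+Q_\zeta$ by the solution $Z\in\mathcal S^{n_\zeta}$, which we take in the least-squares sense, of
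$$\int_{I_i}|\zeta|_Z\,dt=\int_{I_i}\Big(\frac d{dt}|\zeta|_P+Q_yy^2-2u^TB_\zeta^TP\zeta\Big)dt,\qquad i=1,\dots,N.$$
By (5) and (7), the resulting error $\mathcal E(P)$ is the least-squares solution of
$$\int_{I_i}|\zeta|_{\mathcal E(P)}\,dt=\int_{I_i}\Big(2e_y(L_\zeta^TP+Q_yC_\zeta)\zeta+Q_ye_y^2\Big)dt.\tag{19}$$
Below, $\alpha$, $\beta$, $v$, $w$ and $S_\infty$ refer to (8), and $v$ is taken real.

**Theorem 4.** *Under Assumptions 2 and 3, (3) and (4), let $P_0\ge0$ and $P_0+Q_\zeta>0$. For almost every $(\phi_0,\dots,\phi_N)$ and every $x_0\ne0$, one of the initial states $x(0)=\pm x_0$ has the following property. For all sufficiently large multiples $t_w$ of $T_e$, the regression (19) has full column rank, and output-based VI is reset infinitely often. If also $\alpha<\beta$ and $w^HS_\infty w\ne0$, then*
$$\liminf_k\|P_k-P_\zeta^*\|\ge ce^{-\alpha t_w}.$$

*Proof.* By observability, $e_y\not\equiv0$. Since the roots of $\Lambda$ are real, $e_y(t)\sim at^le^{-\mu t}$ for some $a\ne0$, some integer $l\ge0$ and some root $-\mu$. By Remark 1, $\mu\le\beta$. As $t_w\to\infty$ through multiples of $T_e$,
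$$\zeta(t_w+t)\to\bar\zeta(t),\qquad e_y(t_w+t)/e_y(t_w)\to e^{-\mu t},$$
uniformly for bounded $t$.

Choose a basis $E_1,\dots,E_d$ of $\mathcal S^{n_\zeta}$ with $v^TE_1v=1$ and $v^TE_iv=0$ for $i>1$. Put
$$f_i=|\bar\zeta|_{E_i},\qquad f_0=2e^{-\mu t}\chi\bar\zeta,\qquad\chi=L_\zeta^TP_\zeta^*+Q_yC_\zeta.$$
Let $\Gamma$ be the $N\times d$ matrix of the integrals of $f_1,\dots,f_d$ over the intervals $[\phi_{i-1},\phi_i]$. Let $\gamma$ be the corresponding column for $f_0$. If $\Gamma$ has full column rank, (19) shows that $\mathcal E$ is an error of size $\delta=\kappa|e_y(t_w)|$ for a constant $\kappa$, and
$$\frac{v^T\mathcal E(P_\zeta^*)v}{e_y(t_w)}\to\ell_\mu\triangleq\big[(\Gamma^T\Gamma)^{-1}\Gamma^T\gamma\big]_1.\tag{20}$$

We claim that $\det(\Gamma^T\Gamma)\ne0$ and $\ell_\mu\ne0$ for almost all offsets. First, $\chi\ne0$. Otherwise the Riccati equation would read
$$A_f^TP_\zeta^*+P_\zeta^*A_f=Q_\zeta+P_\zeta^*G_\zeta P_\zeta^*\ge0.$$
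Since $A_f$ is Hurwitz, this would give $P_\zeta^*\le0$, whereas $P_\zeta^*\ge0$ has rank $n$.

By Assumption 3, $(\chi\bar\zeta)^2\not\equiv0$. So $f_0$ is nonzero and tends to zero, while $f_1,\dots,f_d$ are periodic. Thus both $(f_1,f_2,\dots,f_d)$ and $(f_0,f_2,\dots,f_d)$ are linearly independent families.

For either family $f$, the vectors $\int_0^\phi f\,dt$, $\phi\in\mathbb R$, span $\mathbb R^d$. The determinant of its integrals over the first $d$ intervals is therefore a nonzero analytic function of the offsets. By the adjugate formula, $\ell_\mu\det(\Gamma^T\Gamma)$ extends analytically to $\mathbb R^{N+1}$. On the subspace $\phi_d=\dots=\phi_N$, Cramer's rule shows that it equals the product of these two determinants. Hence neither it nor $\det(\Gamma^T\Gamma)$ vanishes identically. This proves the claim, simultaneously for the finitely many roots $-\mu$.

Replacing $x_0$ by $-x_0$ changes the sign of $e_y$ and leaves $\bar\zeta$ and $\ell_\mu$ unchanged. For one of the two signs, (20) gives $v^T\mathcal E(P_\zeta^*)v\le-\eta\delta$, with a fixed $\eta>0$, for all large $t_w$. Theorem 3 now applies, and $\delta\ge ce^{-\beta t_w}$ gives the stated bound. ∎

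**Remark 4.** By Remark 1, $\alpha$ is at most the decay rate of the optimally controlled plant. In the setting of Theorem 4, a faster observer makes the transient decay faster, but the error of VI cannot decay in $t_w$ at a rate better than that of the plant.

### C. A Modified VI Method

The sign test cannot simply be dropped. For $\mathcal R(P)=1-P^2$, $P_0=2$ and $\epsilon_0=1$, an algorithm that tests only the norm stays at the wrong solution $-1$. Nor can the cone be shifted by a fixed amount for all Riccati equations, since the negative root of $1+2aP-P^2$ tends to zero as $a\to\infty$.

For the ancillary system, a fixed shift does exist. Let $W_\Lambda>0$ solve $\mathcal AW_\Lambda+W_\Lambda\mathcal A^T+bb^T=0$, and define
$$D=\mathrm{blockdiag}(R,Q_y),\qquad\Omega=D\otimes W_\Lambda^{-1},\qquad g=b^TW_\Lambda^{-1}.$$
None of these depends on the plant. With $\psi=\mathrm{col}(u,y)$, differentiation along (5) gives
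$$\frac d{dt}|\zeta|_\Omega=|\psi|_D-|\psi-(I\otimes g)\zeta|_D.\tag{21}$$

**Theorem 5.** *Fix $n$, $m$, $p$, $\Lambda$, $Q_y$ and $R$.*

1. *If $P_0>-\Omega$, then $P_0\in\mathcal D_\zeta$ for every plant satisfying Assumption 2 and every admissible $L$.*
2. *If $P_0+\Omega$ has a negative eigenvalue, then $P_0\notin\mathcal D_\zeta$ for some controllable and observable plant and some admissible $L$.*

*Thus $\{P>-\Omega\}$ is the largest open set contained in all these domains of attraction.*

*Proof.* 1) Let $\Xi=P_\zeta^*+\Omega>0$ and $K_\zeta^*=-R^{-1}B_\zeta^TP_\zeta^*$. Along (8), with $y=C_\zeta\zeta$, the Riccati equation gives
$$\frac d{dt}|\zeta|_{P_\zeta^*}=|u-K_\zeta^*\zeta|_R-|\psi|_D.$$
Adding (21) yields $\frac d{dt}|\zeta|_\Xi\le|u-K_\zeta^*\zeta|_R$. The choice $u=K_\zeta^*\zeta+R^{-1}B_\zeta^T\Xi\zeta$ then gives
$$F_\zeta\Xi^{-1}+\Xi^{-1}F_\zeta^T+G_\zeta\le0.$$
Hence $W_\zeta(t)\le\Xi^{-1}$ for $0\le t\le\infty$.

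Since $P_0>-\Omega$, we have $\Delta_0\ge-\theta\Xi$ for some $\theta\in(0,1)$. Therefore $W_\zeta(t)^{1/2}\Delta_0W_\zeta(t)^{1/2}\ge-\theta I$, and $I+W_\zeta(t)\Delta_0$ is invertible on $[0,\infty]$. By (9), $S(t)$ exists and is bounded, so $P(t)\to P_\zeta^*$.

2) Choose $z=\mathrm{col}(z^1,\dots,z^{m+p})$ with $|z|_{P_0+\Omega}<0$. This inequality survives small changes of $z$. Let
$$\mathcal A_-=\mathcal A+bg=-W_\Lambda\mathcal A^TW_\Lambda^{-1}.$$
Its eigenvalues have positive real parts, and $(\mathcal A_-,g)$ is observable. For $t\le0$, put $\zeta^i(t)=e^{\mathcal A_-t}z^i$ and $\psi=(I\otimes g)\zeta$. This solves (5), tends to zero as $t\to-\infty$, and satisfies $\int_{-\infty}^0|\psi|_Ddt=|z|_\Omega$ by (21).

Perturb $z^1$ so that it is a cyclic vector of $\mathcal A_-$. Then $z^i=\pi_i(\mathcal A_-)z^1$ for polynomials $\pi_i$ of degree less than $n$. Hence $y=C\zeta^1$, where the $i$th row of $C$ is $g\pi_{m+i}(\mathcal A_-)$. The first row depends linearly and bijectively on $z^{m+1}$. A small change of $z^{m+1}$ thus makes $(\mathcal A,C)$ observable.

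Take the plant $A=\mathcal A$, $B=[b\ \ 0]$ with this $C$, and take $L=0$. By (6), $M=[I\ \ 0]$, so the trajectory above solves its ancillary system. If $P_0\in\mathcal D_\zeta$, then $P(t)$ exists and is bounded. Completing the square gives, for every $T>0$,
$$|\zeta(-T)|_{P(T)}\le\int_{-T}^0|\psi|_D\,dt+|z|_{P_0}\le|z|_{P_0+\Omega}<0.$$
The left side tends to zero as $T\to\infty$, a contradiction. ∎

**Algorithm 2** (modified output-based VI). Apply Algorithm 1 to (8), with $B_q$ replaced by
$$B_q'=\{P\in\mathcal S^{n_\zeta}:P\ge-\tfrac12\Omega,\ \|P\|<r_q\}.$$

**Theorem 6.** *Under Assumption 2, let $P_0\ge0$, and let the steps satisfy (3) and $\epsilon_k\to0$. For every error of sufficiently small size $\delta\ge0$, Algorithm 2 is reset finitely many times, and $P_k$ converges to $P_\zeta^*+O(\delta)$.*

*Proof.* The flow from $P_0$ is bounded and positive semi-definite. By Lemma 2, a run with small steps stays within $O(\bar h+\delta)$ of it. So there is $k_0$, independent of small $\delta$, such that a run with $q\ge k_0$ never ends. The last run therefore lies in the closure of $B_{k_0}'$. By Theorem 5, this is a compact subset of $\mathcal D_\zeta$. Lemma 2, applied to a tail of the run, gives the limit. ∎

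Algorithm 2 uses the same data and the same regression as [6]. In the setting of Theorem 4, its limiting error is $O(|e_y(t_w)|)$ for both signs of $x_0$, and so decays at the rate of the observer.

## V. Application

Both examples are worked out by hand.

### A. Example 1

Consider the double integrator with position cost:
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad R=1.$$
From $P_0=0$, every Euler sequence begins with
$$X_1=\begin{bmatrix}h_0&0\\0&0\end{bmatrix},\qquad X_2=\begin{bmatrix}h_0+h_1&h_0h_1\\h_0h_1&0\end{bmatrix}.$$
Since $\det X_2<0$, Algorithm 1 never accepts a second step, and $P_k\to0$. The obstruction of Theorem 1 thus occurs even when $P^*>0$.

### B. Example 2

Consider Example 2 of [6], where $Q_y=R=1$, $\Lambda(s)=(s+6)(s+7)$ and
$$A=\begin{bmatrix}-11&30\\-4&11\end{bmatrix},\quad B=\begin{bmatrix}10\\4\end{bmatrix},\quad C=[1\ \ 0],\quad M=\begin{bmatrix}10&10&43&13\\-6&4&16.2&6.2\end{bmatrix}.$$

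The choice $P_0=\mathrm{diag}(1,1,1,0)$ made in [6] gives $\mathcal K=\{0\}$, so Theorem 1 proves convergence with exact data. For $P_0=\mathrm{diag}(1,1,0,0)$, the space $\mathcal K$ is spanned by $z=\mathrm{col}(0,0,13,-43)$. Since $Mz=\mathrm{col}(0,-56)\ne0$, it is not invariant, and the algorithm fails.

Let $\varrho$ be the cosine of the angle, in the inner product $S_\infty$, between the eigenvectors in $\ker M$ for $-6$ and $-7$. In that basis, (14) multiplies the diagonal entries by $e^{-72\tau}$ and $e^{-98\tau}$, and the off-diagonal entries by $e^{-169\tau/2}$. Hence $\tau^*=\ln(1/\varrho^2)$.

The optimal closed-loop poles of the plant are $-1$ and $-\sqrt{101}$, so $\alpha=1$ and $\beta=7$. By Theorem 3, for almost every $P_0>0$, each further correct digit of $P_\zeta^*$ asymptotically requires seven further digits of the data in the worst case.

Finally, $W_\Lambda=\mathrm{diag}(1/1092,\,1/26)$. The sign test of Algorithm 2 is
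$$\tilde P_{k+1}\ge-\mathrm{diag}(546,\,13,\,546,\,13).$$
With this test, every $P_0\ge0$ is allowed, and the limiting error is linear in a small data error.

## VI. Conclusions

We have studied VI with resetting when the Riccati solution may be singular, as it always is for the ancillary system of the output-based LQR problem. First, with exact data and square-summable steps, we have characterized the initial matrices from which it converges. Second, we have shown that square summability is generically necessary for small steps, unless the unobservable dynamics is scalar. Third, we have found the exponent $\alpha/\beta$ that governs the worst-case accuracy, and shown that the observer transient attains it under Assumption 3. Fourth, we have determined the largest plant-independent open domain of attraction, which gives a model-free reset test free of these defects.

Theorem 4 does not cover complex observer poles, uncontrollable plants, or the reduced multi-output filters of [10] and [11]. The effect of the transient in those cases remains to be determined.

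## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* 1) Choose $T$ with $\|W(\infty)\|\,\|P(T)-P^*\|<1$. Formula (9), restarted at $T$, shows that $S(t)$ has a limit $S_\infty$. Then $S_\infty(I+W(\infty)\Delta_0)=\Delta_0$. If $(I+W(\infty)\Delta_0)x=0$, it follows that $\Delta_0x=0$ and hence $x=0$. This proves the formula for $S_\infty$. Its derivative with respect to $P_0$ is the invertible map
$$Y\mapsto(I+\Delta_0W(\infty))^{-1}Y(I+W(\infty)\Delta_0)^{-1}.$$

2) For $t\ge t_*$, the matrix
$$\Pi(t)=P^*+e^{F^Tt}\big(I+W(t)-W(t_*)\big)^{-1}e^{Ft}$$
solves $\dot\Pi=\mathcal R(\Pi)$. Choose $\theta\in(0,1]$ with $P(t_*)\ge\theta\Pi(t_*)$. The forms $|x|_{P(t)}$ and $|x|_{\Pi(t)}$ are the optimal costs over the horizon $t-t_*$, with terminal weights $P(t_*)$ and $\Pi(t_*)$. Since the running cost is nonnegative, $P(t)\ge\theta\Pi(t)$. This gives the stated bound.

For $x\in\mathcal N$, we have $e^{-Ft}x\in\mathcal N$. Hence $|x|_{S(t)}=|e^{-Ft}x|_{P(t)}\ge c\|x\|^2$, and the same holds for $S_\infty$. ∎

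*Proof of Lemma 2.* The derivative $\mathcal L$ of $\mathcal R$ at $P^*$ is Hurwitz. Choose an inner product on $\mathcal S^n$ and $\rho>0$ with $\langle\mathcal LY,Y\rangle\le-4\rho\langle Y,Y\rangle$. Let $\mathcal U$ be a small closed ball about $P^*$ in the associated norm.

For small $h$ and $\delta$, the map $X\mapsto X+h(\mathcal R+\mathcal E)(X)$ has Lipschitz constant at most $1-\rho h$ on $\mathcal U$. It moves $P^*$ by $O(h\delta)$, so it maps $\mathcal U$ into itself. Its fixed point is the unique zero $\hat P$ of $\mathcal R+\mathcal E$ in $\mathcal U$, and $\hat P=P^*+O(\delta)$.

By compactness, after a common time $T$ the flow from $\mathcal C$ stays in the ball of half the radius. For $t_j\le T+1$, the discrete Gronwall inequality gives $X_j-P(t_j)=O(\bar h)$ and $\hat X_j-X_j=O(\delta t_j)$. Both sequences therefore enter $\mathcal U$.

From then on, the norms of the two differences satisfy, respectively,
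$$a_{j+1}\le(1-\rho h_j)a_j+O(h_j\bar h),\qquad a_{j+1}\le(1-\rho h_j)a_j+O(h_j\delta).$$
So they remain $O(\bar h)$ and $O(\delta)$. Finally $\prod_j(1-\rho h_j)=0$, which gives $\hat X_j\to\hat P$. ∎

## Appendix B: Proof of Lemma 3

Since $e^{t\mathcal L}(Y)=e^{F^Tt}Ye^{Ft}$, the recursion (10) is equivalent to
$$S_{i+1}=e^{-h_i\mathcal L}\big[(I+h_i\mathcal L)S_i-h_iS_iG(t_i)S_i\big].\tag{22}$$
Choose $\rho>0$ such that $G(t)$ and $\dot G(t)$ are $O(e^{-\rho t})$. Assume $h\le1$, and put
$$Y_i=e^{\tau_i\mathcal L^2/2}S_i,\qquad a_i=\|Y_i-S(t_i)\|.$$
Then $a_0=0$.

Let $i<j$, and suppose $a_i\le1$. Since $S(t)$ is bounded and $\tau_i\le\bar\tau$, the matrices $Y_i$ and $S_i$ are bounded, and $S_i=Y_i+O(\tau_i)$. Moreover,
$$e^{-h_i\mathcal L}(I+h_i\mathcal L)=e^{-h_i^2\mathcal L^2/2}+O(h_i^3).$$
Applying $e^{\tau_{i+1}\mathcal L^2/2}$ to (22) therefore gives
$$Y_{i+1}=Y_i-h_iY_iG(t_i)Y_i+O\big(h_i^3+h_i(h_i+\tau_i)e^{-\rho t_i}\big).$$
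By (9), $\ddot S=O(e^{-\rho t})$, so
$$S(t_{i+1})=S(t_i)-h_iS(t_i)G(t_i)S(t_i)+O(h_i^2e^{-\rho t_i}).$$

Subtract these equations, and use $h_i\le h$ and $\tau_i\le ht_i$. For a constant $\kappa$ independent of the steps,
$$a_{i+1}\le(1+\kappa h_ie^{-\rho t_i})a_i+\kappa h\big(h_i^2+h_i(1+t_i)e^{-\rho t_i}\big).$$
We have $\sum_{i<j}h_i^2\le\bar\tau$ and
$$\sum_{i<j}h_i(1+t_i)e^{-\rho t_i}\le e^\rho\int_0^\infty(1+t)e^{-\rho t}dt<\infty.$$
The discrete Gronwall inequality gives $a_{i+1}=O(h)$ as long as $a_0,\dots,a_i\le1$, with a constant independent of $i$. For sufficiently small $h$ this bound is less than one, so induction extends it to $a_j$. Applying $e^{-\tau_j\mathcal L^2/2}$ gives (11). ∎
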